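\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\la}{\underline{a}}
\newcommand{\ua}{\bar{a}}

\begin{document}

\title{Scaled Consensus of Multiagent Systems With Unknown Non-Monotone Scales: A Skewed Attracting Law Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In scaled consensus, integrator agents must agree on scaled values $g_i(x_i)$ of their states. Finite/fixed-time designs rely on the scales being monotone. This paper removes that assumption. The scales are scalar, time-invariant and unknown to the agents. They may have finitely many critical points of order at most $m$, and their slopes have a positive lower bound at infinity. We use a continuous static protocol whose finite-time term has exponent $\alpha$ for positive errors and exponent $\beta\ge\alpha$ for negative errors. If $m\alpha<\beta<1/m$, the scaled values are exactly equal outside a bounded number of time intervals of bounded total length, with bounds independent of the initial state. This holds on every fixed digraph with a spanning tree, and under arbitrary switching among strongly connected digraphs with uniform weight bounds. Both inequalities are necessary for covering all such scales and all digraphs with a spanning tree, and no common continuous odd law covers them. For continuous protocols that rest at consensus, a topological obstruction shows that the bound on the total length cannot in general become a bound on the last instant of disagreement. We also bound the average disagreement for a class of unknown time-varying scales, and extend Moreau's theorem for the linear protocol to the non-monotone scales above.
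\end{abstract}

\begin{IEEEkeywords}
Non-monotone scales, attracting laws, finite/fixed-time convergence, directed graphs, multiagent systems.
\end{IEEEkeywords}

\section{Introduction}

Consensus protocols let a group of agents reach a common value from local measurements. Much of their theory rests on one fact: the agent with the largest value cannot increase it, and the agent with the smallest value cannot decrease it. Together with a weak connectivity condition, this gives convergence on directed and switching graphs \cite{moreau04}.

To obtain exact agreement, each agent may pass its local error through a nonlinear attracting law. Finite-time protocols of this kind were studied in \cite{wang10,shang09}. Fixed-time stability \cite{polyakov12} asks further that the settling time be bounded independently of the initial state. Consensus protocols with this property can be found in \cite{zuo14,gomez18}.

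Scaled consensus was introduced in \cite{roy15} for constant scales, and a monotone nonlinear scale was treated in \cite{jiang11}. The closest work to ours is that of Sun and Li \cite{sun20}. They allow each agent its own nonlinear, time-varying scale $g_i$, and apply a three-term generic attracting law on undirected and detail-balanced graphs. Their protocol divides by $\partial g_i/\partial x_i$, so this derivative must be known and must never vanish. Yet quantities that one wishes to equalize, such as the marginal costs of units with nonconvex costs, need not be monotone in the state. When a scale folds, the control direction passes through zero and reverses. The largest scaled value can then rise, and the basic fact above is lost.

Other relaxations leave this case open. In \cite{wei15}, the nonlinearities act on state differences and preserve their signs. In \cite{manfredi17}, it is the coupling that may be non-monotone, and the goal is exponential agreement of the states. The integrator agents in the passivity analysis of \cite{yue25} have monotone output maps. The unknown control directions in \cite{wang18} are constant. Non-monotone scales do occur in forward-backward diffusion, where the coupling is linear and symmetric and the convergence studied is asymptotic \cite{novick91,park25}. From that literature we borrow the functionals $\sum_i\int^{x_i}\chi(g_i)$ with a monotone weight $\chi$ \cite{novick91,plotnikov94}.

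This paper shows that exact agreement requires neither monotone scales nor knowledge of them. The idea is to use different exponents for the two signs of the error. The resulting bias recalls max-consensus \cite{cortes08}, but the law acts in both directions, as it must if followers are to descend to a leader. The contributions are:
i. a bound on the total duration of disagreement, independent of the initial state, for unknown time-invariant scales with critical points of order at most $m$ and slopes bounded below by a positive constant at infinity, on strongly connected switching digraphs and on fixed digraphs with a spanning tree (Theorems \ref{thm.strong} and \ref{thm.rooted});
ii. the exact range of exponents for the latter result, the failure of every common odd law, and an obstruction to a uniform settling time (Theorems \ref{thm.sharp} and \ref{thm.top}); and
iii. an averaged bound for unknown time-varying scales, and asymptotic consensus of the linear protocol under joint connectivity (Theorems \ref{thm.tv} and \ref{thm.lin}).

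Section \ref{problem} formulates the problem. Section \ref{law} introduces the law and its basic inequalities. The main results are proved in Section \ref{main}, and related questions are taken up in Section \ref{discussions}. Section \ref{examples} gives two examples, and Section \ref{conclusion} concludes.

\section{Problem Formulation}\label{problem}

Consider $N\ge2$ agents with scalar states $x_i$ and outputs $y_i$,
\begin{equation}\label{agents}
\dot x_i=u_i,\qquad y_i=g_i(x_i),
\end{equation}
under the protocol
\begin{equation}\label{protocol}
u_i=\phi(e_i),\qquad e_i=\sum_{j\ne i}a_{ij}(y_j-y_i).
\end{equation}
Here $a_{ij}\ge0$, and $\phi$ is an \emph{attracting law}, that is, a continuous function with $e\phi(e)>0$ for $e\neq0$. Agent $i$ needs only the measurement $e_i$. Solutions are absolutely continuous and need not be unique. All convergence statements apply to every solution.

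Agent $i$ \emph{listens to} $j$ if $a_{ij}>0$. A set of agents is \emph{closed} if none of its members listens to an agent outside it. The graph is strongly connected if it has no nonempty proper closed set. It has a spanning tree if and only if any two nonempty closed sets intersect. The smallest nonempty closed set then consists of the \emph{roots}. It is strongly connected, and every agent listens to a root through a chain of agents. We consider two kinds of networks:

\begin{itemize}
\item[(G1)] the weights are measurable in $t$, and the graph is strongly connected at every $t$;
\item[(G2)] the weights are constant, and the graph has a spanning tree.
\end{itemize}
In both cases the nonzero weights are at least $\la>0$, and $\sum_ja_{ij}\le\ua$.

A point $\xi$ has \emph{order} $\mu$ for a function $g\in C^1(\R)$ if $|g'(x)|/|x-\xi|^{\mu-1}$ lies between two positive constants for $x\ne\xi$ near $\xi$. Regular points have order 1, and nondegenerate extrema have order 2. For an integer $m\ge2$, let $\cS_m$ be the class of $g\in C^1(\R)$ such that

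i. every point has an order in $\{1,\dots,m\}$, and

ii. $\liminf_{|x|\to\infty}g'(x)>0$.

This class contains every polynomial of odd degree at most $m$ with positive leading coefficient. Different agents may have different scales, and their critical values may coincide.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on $N,\la,\ua$, the law and the scales, but not on the solution. We write $v^\pm=\max\{\pm v,0\}$, and $|E|$ for the measure of a set $E$. A scale $g\in\cS_m$ has finitely many critical points. Integrating $|g'|$ over its monotone branches gives, for every interval $J$,
\begin{equation}\label{preimage}
|g^{-1}(J)|\le C\big(|J|+|J|^{1/m}\big).
\end{equation}

Put $Y=\max_iy_i$, $Z=\min_iy_i$ and $\delta=Y-Z$. An agent is \emph{maximal} if $y_i=Y$, and \emph{minimal} if $y_i=Z$. A state with $\delta=0$ is a \emph{consensus state}. The \emph{disagreement set} of a solution is
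\[
D=\{t\ge0:\delta(t)>0\}.
\]

\begin{definition}
The system achieves \emph{fixed-duration scaled consensus} if there are $T,n<\infty$ such that, for every initial state and every solution, $D$ is a union of at most $n$ intervals and $|D|\le T$.
\end{definition}

Every solution then reaches exact consensus by time $T$, leaves it at most $n$ times, and eventually rests in it for good. If all scales are increasing, $\delta$ is nonincreasing, and this is ordinary fixed-time consensus. Section \ref{sec.top} explains why departures must be allowed in general.

Fix $B\ge1$ such that $g_i'(x)\ge1/B$ whenever $|g_i(x)|\ge B$. A compact interval with both endpoints outside $[-B,B]$ is called a \emph{trap}. Every interval of length $R$ lies in a trap of length at most $R+5B$.

\begin{lemma}\label{lem.trap}
Let $g_i\in\cS_m$. For any attracting law and any bounded measurable weights, outputs that lie in a trap remain in it. In particular, every solution is bounded and extends to $[0,\infty)$.
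\end{lemma}
{\bf Proof.} For almost every $t$ and every maximal agent $i$,
\begin{equation}\label{envelope}
\dot Y=\dot y_i=g_i'(x_i)u_i,\qquad u_i\le0.
\end{equation}
Hence $\dot Y\le0$ when $|Y|\ge B$. Likewise, $\dot Z\ge0$ when $|Z|\ge B$. \QED

We shall repeatedly use the substitution formula
\begin{equation}\label{subst}
\int_{t_1}^{t_2}\chi(y_i)u_i\,dt=\int_{x_i(t_1)}^{x_i(t_2)}\chi(g_i(\xi))\,d\xi .
\end{equation}
It holds for every locally bounded Borel function $\chi$, whether or not $g_i$ is monotone.

\section{A Skewed Attracting Law}\label{law}

We use the law
\begin{equation}\label{sal}
\phi(e)=\rho e+\kappa_1\big((e^+)^{\alpha}-(e^-)^{\beta}\big)+\kappa_2|e|^{\gamma}\sgn e,
\end{equation}
where $\rho\ge0$, $\kappa_1,\kappa_2>0$ and $0<\alpha\le\beta<1<\gamma$. For $\alpha=\beta$ it is the generic attracting law of \cite{sun20}. The terms have the following roles.

{\bf P-term.} The linear term is allowed, but none of the results on \eqref{sal} needs it.

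{\bf FD-term.} The term of degree $\gamma$ reduces an arbitrary initial disagreement to a bounded one in bounded time.

{\bf Skewed FT-term.} If $\alpha<\beta$, small errors move the states to the right much faster than to the left. This gives the motion a direction that does not depend on the slopes of the scales.

In the three lemmas below, the graph is strongly connected and $y\in\R^N$ is arbitrary. We put $d_i=y_i-Z$ and assume
\[
\theta:=\beta-\alpha>0.
\]
The constants in these lemmas do not depend on the scales.

\begin{lemma}\label{lem.climb}
If $0<h\le\delta$, some agent $j$ has $d_j<h$ and $u_j\ge ch^\alpha$.
\end{lemma}
{\bf Proof.} The set $A=\{j:d_j<h\}$ is proper and contains a minimal agent. Let $E=\max_{j\in A}e_j\ge0$. If $j\in A$ listens to $k$, then $E\ge e_j\ge\la d_k-\ua d_j$, so $d_k\le(E+\ua d_j)/\la$. Apply this along a shortest chain from a minimal agent to the complement of $A$. It gives $h\le CE$, and $\phi(E)\ge\kappa_1E^\alpha$. \QED

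\begin{lemma}\label{lem.skew}
There is $C_0$ such that, for every nonincreasing $\chi\ge0$ and every $h\in(0,1]$,
\begin{equation}\label{skew}
\sum_{i:\,d_i\le h}\chi(y_i)u_i^-\le C_0h^\theta\sum_{i}\chi(y_i)u_i^+ .
\end{equation}
\end{lemma}
{\bf Proof.} Let $d_i\le h$ and $u_i<0$. Then $d_i>0$ and $e_i\ge-\ua d_i$, so $u_i^-\le Cd_i^\beta$. Lemma \ref{lem.climb} gives $j$ with $y_j<y_i$ and $u_j\ge cd_i^\alpha$. Thus $\chi(y_i)u_i^-\le Ch^\theta\chi(y_j)u_j^+$. Sum over $i$. \QED

Fix $h_0\in(0,1]$ with $C_0h_0^\theta\le1/4$.

\begin{lemma}\label{lem.lyap}
There is $\lambda\ge1$ such that
\begin{equation}\label{lyap}
\sum_i\exp(-\lambda d_i)\,u_i\ge c\min\{\delta,1\}^\alpha .
\end{equation}
\end{lemma}
{\bf Proof.} Assume $\delta>0$, and let $P=\sum_i\exp(-\lambda d_i)u_i^+$. Lemma \ref{lem.climb} with $h=\min\{\delta,h_0\}/2$ gives
\[
P\ge c\exp(-\lambda h_0/2)\min\{\delta,1\}^\alpha,
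\]
with $c$ independent of $\lambda$. By \eqref{skew}, the negative terms with $d_i\le h_0$ subtract at most $P/4$. Terms with $d_i>h_0$ occur only if $\delta>h_0$. They subtract at most
\[
N\exp(-(\lambda-1)h_0)\,\sup_{d\ge0}\,\exp(-d)|\phi(-\ua d)| .
\]
This is also at most $P/4$ once $\lambda$ is large enough. \QED

By \eqref{subst} and \eqref{lyap}, the function $\sum_i\int_0^{x_i}\exp(-\lambda g_i)$ increases strictly during disagreement. This holds for all continuous scales and all networks satisfying (G1).

\section{Fixed-Duration Scaled Consensus}\label{main}

In Sections \ref{sec.strong} and \ref{sec.rooted} we assume that $g_i\in\cS_m$, that $\phi$ is given by \eqref{sal}, and that
\begin{equation}\label{exponents}
m\alpha<\beta<1/m .
\end{equation}

\subsection{Scaled consensus on strongly connected graphs}\label{sec.strong}

Assume (G1). We first show that the flattest point visited at the lowest output level can be passed only to the right.

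\begin{lemma}\label{lem.low}
Let $J$ be a compact time interval and $z_0=\min_JZ$. Among the pairs $(k,\xi)$ with $\xi\in x_k(J)$ and $g_k(\xi)=z_0$, choose one for which $\xi$ has the largest order. Then there are no times $t<t'$ in $J$ with $x_k(t')<x_k(t)$ and $\xi\in[x_k(t'),x_k(t)]$.
\end{lemma}
{\bf Proof.} Let $\mu$ be that order. In this proof, constants may depend on $J$ and on the solution. For small $z>0$, let $\chi$ be the indicator of $(-\infty,z_0+z)$, and put
\[
M^\pm=\int_J\sum_i\chi(y_i)u_i^\pm\,dt .
\]
Since $\chi(y_i)=1$ implies $d_i<z$, \eqref{skew} gives $M^-\le C_0z^\theta M^+\le M^+/4$. On the compact interval $x_i(J)$ we have $g_i\ge z_0$, with equality at finitely many points of order at most $\mu$. Hence \eqref{subst} gives $M^+-M^-\le Cz^{1/\mu}$, and so $M^-\le Cz^{\theta+1/\mu}$.

A move of the excluded kind traverses a one-sided neighborhood of $\xi$ to the left. It would give $M^-\ge cz^{1/\mu}$, which is impossible as $z\to0$. \QED

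The next lemma is the main step. It allows any number of agents to be near critical points or on decreasing branches.

\begin{lemma}\label{lem.local}
Every consensus state is the center of an open cube $Q$ with the following property. If a solution stays in $Q$ during an interval $I$, then $D\cap I$ has measure at most $C$ and at most $C$ components. Here $C$ may depend on $Q$.
\end{lemma}
{\bf Proof.} Translate so that the consensus state is $x=0$ and $g_i(0)=0$. Let $\mu_i$ be the order of $0$ for $g_i$, and put $S=\sum_ix_i$. Take $Q$ so small that, on $Q$, we have $|S|\le1$ and $\delta\le h_0$, while $|g_i'(x_i)|$ and $|g_i(x_i)|$ are comparable to $|x_i|^{\mu_i-1}$ and $|x_i|^{\mu_i}$, respectively.

\emph{Step 1: Differential inequalities.} Lemma \ref{lem.climb} and \eqref{skew} with $\chi=1$ give
\begin{equation}\label{Sdot}
\dot S\ge\tfrac12\sum_i|\dot x_i|\ge c\delta^\alpha .
\end{equation}
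Also $u_i^-\le C\delta^\beta$, so $|\dot Y|\le C\delta^\beta$ by \eqref{envelope}. On an interval where $g_i'(x_i)$ has a constant sign $\sigma_i=\pm1$, the function $w_i=\sigma_i(y_i-Y)$ therefore satisfies
\begin{equation}\label{wdot}
\dot w_i\ge|g_i'(x_i)|u_i^+-C\delta^\beta .
\end{equation}
If this is so for all $i$, then $W=\sum_iw_i$ satisfies $|W|\le N\delta$ and
\begin{equation}\label{Wdot}
\dot W\ge\big(c\min_i|g_i'(x_i)|-C\delta^\theta\big)\delta^\alpha .
\end{equation}

\emph{Step 2: The measure of $D\cap I$.} By \eqref{Sdot}, $S$ is nondecreasing and vanishes at no more than one point of $D\cap I$. For $s=2^{-1},2^{-2},\dots$, let $I_s\subset I$ be the time interval on which $S\in[s,2s]$. The intervals on which $-S\in[s,2s]$ are treated in the same way. Put
\[
\eta=\varepsilon s^{(m-1)/\theta},
\]
where $\varepsilon\in(0,1)$ is small and independent of $s$. Since $\theta<1/m$ and $m\ge2$,
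\begin{equation}\label{etasmall}
\eta\le\varepsilon s^m,\qquad \eta^{1-\theta}\le s^{(m-1)^2}\le s^{m/2}\le s .
\end{equation}
On $I_s$ some $|x_i|$ is at least $s/N$, so $\max_i|y_i|\ge cs^m$. At times when $\delta\le\eta$, it follows that $|y_i|\ge cs^m$ for every $i$. Hence, at those times,
\begin{equation}\label{away}
|x_i|\ge cs^{m/\mu_i},\qquad |g_i'(x_i)|\ge cs^{m-1},
\end{equation}
with $c$ independent of small $\varepsilon$. Fix $\varepsilon$ so that \eqref{Wdot} gives $\dot W\ge cs^{m-1}\delta^\alpha$ there.

By \eqref{Sdot}, the part of $I_s$ where $\delta\ge\eta/2$ has measure at most $Cs\eta^{-\alpha}$. The rest of $I_s$ is covered by those components of $\{t\in I_s:\delta\le\eta\}$ that contain a time with $\delta<\eta/2$. Call them \emph{dips}. In one dip, $W$ is nondecreasing, so the disagreement time is at most
\begin{equation}\label{dip}
Cs^{1-m}\int_{-N\eta}^{N\eta}|w|^{-\alpha}dw\le C\eta^{1-\beta}.
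\end{equation}

To count the dips, take $t_1<t_2$ in different dips with $\delta(t_1),\delta(t_2)<\eta/2$. Put $\Delta=S(t_2)-S(t_1)$. Let $\hat\delta>\eta$ be the maximum of $\delta$ on $[t_1,t_2]$, attained at $t_*$, and let $i$ be minimal at $t_*$. Then $Y-y_i$ rises by at least $\hat\delta/2$ on $[t_1,t_*]$ and falls by at least $\hat\delta/2$ on $[t_*,t_2]$.

If $g_i'(x_i)$ has no zero on $[t_1,t_2]$, then $w_i$ falls by at least $\hat\delta/2$ on one of these two intervals. By \eqref{wdot} and \eqref{Sdot},
\[
\hat\delta/2\le C\int_{t_1}^{t_2}\delta^\beta dt\le C\hat\delta^{\theta}\Delta .
\]
If $g_i'(x_i)$ has a zero, then $\mu_i\ge2$ and $x_i$ reaches $0$. By \eqref{away} and \eqref{Sdot}, $\Delta\ge cs^{m/2}$. In view of \eqref{etasmall}, both cases give $\Delta\ge c\eta^{1-\theta}$.

There are thus at most $1+Cs\eta^{\theta-1}$ dips, and $s\eta^{\theta-1}\ge1$. With \eqref{dip} we obtain
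\[
|D\cap I_s|\le Cs\eta^{-\alpha}\le Cs^{(\beta-m\alpha)/\theta}.
\]
The exponent is positive by \eqref{exponents}, so the sum over $s$ is finite.

\emph{Step 3: The number of components.} A consensus state in $Q$ other than $0$ has all its coordinates nonzero. By \eqref{Sdot}, the set $I_0=\{t\in I:x(t)=0\}$ is an interval, possibly empty. Hence all but at most four components of $D\cap I$ are intervals $(t_1,t_2)$ with $t_1,t_2\in I$ for which $x(t_1)$ and $x(t_2)$ are nonzero consensus states. Call them \emph{excursions}.

We claim that $\min_{[t_1,t_2]}Z=0$ for each excursion. For small $\tau$, \eqref{Wdot} gives $\dot W\ge c'\delta^\alpha$ on $[t_1,t_1+\tau]$, where $c'>0$ depends on the excursion but not on $\tau$. Let $t$ maximize $\delta$ on this interval. Then
\[
|Y(t)-Y(t_1)|\le C\delta(t)^\theta\!\int_{t_1}^t\!\delta^\alpha\le\frac{CN}{c'}\delta(t)^{1+\theta}.
\]
For small $\tau$ this is less than $\delta(t)$, so $Z(t)<Z(t_1)$. The same argument on $[t_2-\tau,t_2]$ gives a time with $Z<Z(t_2)$.

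Apply Lemma \ref{lem.low} on $[t_1,t_2]$. The agent $k$ starts and ends above the lowest level, so the lemma forces $x_k(t_1)<\xi<x_k(t_2)$. Thus $\xi$ is a local minimum of $g_k$. It follows that $\xi=0$, which proves the claim.

Now let $J$ be a compact interval, disjoint from $I_0$, that runs from the start of one excursion to the end of another. The state is constant on intervals of consensus, so $\min_JZ=0$. Lemma \ref{lem.low} gives an agent $k$ for which $\{t\in J:x_k(t)=0\}$ is a nonempty interval. This interval lies in a single excursion. Removing that excursion leaves two compact intervals on which $Z\ge0$ and $x_k$ has no zero. Repeat the argument on each of them that still contains an excursion. Each round eliminates a new agent, so $J$ contains at most $2^N-1$ excursions. This bounds their number on either side of $I_0$. \QED

\begin{theorem}\label{thm.strong}
Let $g_i\in\cS_m$, and let \eqref{exponents} and (G1) hold. Then \eqref{agents}, \eqref{protocol}, \eqref{sal} achieves fixed-duration scaled consensus. The bounds $T$ and $n$ depend on the network only through $N,\la,\ua$.
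\end{theorem}
{\bf Proof.} \emph{Phase 1: Large disagreement.} Suppose that the outputs lie in a trap $[p,p+R]$. For a small constant $q\in(0,1)$, put $r_k=q^kR/2$ for $k=0,\dots,N+1$. Let $R$ be large enough that $r_{N+1}\ge1$. Consider a time interval on which
\begin{equation}\label{wide}
Z<p+r_{N+1},\qquad Y\ge p+r_0 ,
\end{equation}
and define
\[
F=\sum_{k=1}^{N+1}r_k^{-\gamma}\sum_{i:\,y_i<p+r_k}u_i .
\]
Each agent in the $k$th inner sum has $e_i\ge-\ua r_k$, so $u_i\ge-Cr_k^\gamma$, with $C$ independent of $q$ and $R$. At each time, one of the $N+1$ bands $[p+r_k,p+r_{k-1})$ contains no output. By \eqref{wide} and strong connectivity, some agent below that band listens to an agent above it. For this agent, $e_i\ge(\la/q-\ua)r_k$. Hence
\[
F\ge\kappa_2(\la/q-\ua)^\gamma-C\ge1
\]
if $q$ is small. Fix such a $q$.

By \eqref{subst} and \eqref{preimage}, $\int F\,dt\le CR^{1-\gamma}$. So \eqref{wide} fails within time $CR^{1-\gamma}$. The outputs then lie in an interval of length $(1-q^{N+1}/2)R$. If $R$ exceeds a constant $R_*$, they lie in a trap of length at most $(1-q^{N+1}/4)R$. Since $\gamma>1$, the times taken by these successive reductions have a bounded sum. After time $C$, the outputs lie in a trap $[p,p']$ of length at most $R_*$.

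\emph{Phase 2: Bounded disagreement.} From this time on, \eqref{lyap} and \eqref{subst} with $\chi(y)=\exp(-\lambda(y-p))$ give
\begin{equation}\label{budget}
\int_t^{t'}\delta^\alpha\le C\sum_i|x_i(t')-x_i(t)|,\qquad t<t'.
\end{equation}

Suppose first that the trap misses $[-B,B]$. Then $Y$ is nonincreasing, $Z$ is nondecreasing, and all slopes are at least $1/B$. By \eqref{budget}, $V(t)=\int_t^\infty\delta^\alpha$ satisfies $V\le C\delta$. Thus $\dot V\le-cV^\alpha$, and $V$ vanishes within time $C$. So does $\delta$, permanently.

Otherwise the state stays in a compact set $K$ that does not depend on the solution. Then $\int^\infty\delta^\alpha\le C$ by \eqref{budget}. Since $|\dot x|\le C\delta^\alpha$ on $K$, the remaining path has length at most $C$. Cover $K$ by finitely many open cubes, each either given by Lemma \ref{lem.local} or with no consensus state in its closure. Using a Lebesgue number of this cover, divide the remaining time into at most $C$ intervals, on each of which the state stays in one cube. For cubes of the first kind, Lemma \ref{lem.local} applies. In cubes of the second kind $\delta\ge c$, so the whole interval lies in $D$ and has length at most $C$. \QED

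\subsection{Scaled consensus on graphs with a spanning tree}\label{sec.rooted}

A spanning tree is necessary for consensus on a fixed graph, since two disjoint closed sets can rest at different values. It is also sufficient. The skew works against followers that lie above the roots, so they need a different argument.

\begin{theorem}\label{thm.rooted}
Let $g_i\in\cS_m$, and let \eqref{exponents} and (G2) hold. Then \eqref{agents}, \eqref{protocol}, \eqref{sal} achieves fixed-duration scaled consensus.
\end{theorem}
{\bf Proof.} The roots form an autonomous subsystem. If there is only one root, it is at rest. Otherwise Theorem \ref{thm.strong} applies to them. It therefore suffices to treat an interval $I$ on which the roots rest at a common value $z_*$, with bounds independent of $z_*$.

Put $U=Y-z_*\ge0$. We show that $\{t\in I:U>0\}$ has measure at most $C$ and at most $C$ components. The proof uses only the sign of $\phi$ and the bound $|\phi(e)|\ge c(|e|^\beta+|e|^\gamma)$, so it applies equally to $z_*-Z$.

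\emph{Step 1: Maxima occur at critical values.} Suppose $U$ has a positive local maximum at an interior time. The set of maximal agents then contains no root, so it is not closed. Some maximal agent thus has $u_i<0$. The solution is $C^1$ and $\dot y_i=0$ at that time, so $g_i'(x_i)=0$. Hence $Y$ is one of the finitely many critical values of the scales.

\emph{Step 2: One contraction.} Put $\omega=\la/(2\ua)$, $r=1-\omega^N$ and
\[
\psi(R)=\frac{R+R^{1/m}}{R^\beta+R^\gamma}.
\]
Let $U\le R$ on an interval $J\subset I$, where $R>0$. We construct a union $E\subset J$ of at most $C$ intervals such that
\begin{equation}\label{contract}
\{t\in J:U>rR\}\subset E\subset\{U>0\},\quad |E|\le C\psi(R).
\end{equation}
The depth of an agent is the length of a shortest listening chain from it to a root. For an agent $i$ of depth $k$, put
\[
O_i=\{\xi:g_i(\xi)>z_*+(1-\omega^k)R\}.
\]
This open set has at most $C$ components. Let $E_k$ be the set of $t\in J$ at which $x_i\in O_i$ for some agent of depth at most $k$. Then $E_0$ is empty. Suppose $E_{k-1}$ has at most $C$ components and measure at most $C\psi(R)$.

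Let $i$ have depth $k$, and consider one component of $J\setminus E_{k-1}$. Agent $i$ listens to an agent whose output is at most $z_*+(1-\omega^{k-1})R$ there. Whenever $x_i\in O_i$, it follows that
\[
e_i\le\ua\omega^kR-\la\omega^{k-1}R=-\ua\omega^kR,
\]
and so $\dot x_i\le-c(R^\beta+R^\gamma)$. Hence $x_i$ visits each component of $O_i$ during at most one time interval. Since $y_i\le z_*+R$, \eqref{preimage} bounds the total time of these visits by $C\psi(R)$. This proves the induction step, and $E=E_{N-1}$ satisfies \eqref{contract}.

\emph{Step 3: Iteration.} Let $R_0=\sup_IU$, which we may assume positive, and $R_l=r^lR_0$. We construct decreasing sets $K_l$, each a finite union of intervals, with $K_0=I$ and $U\le R_l$ on $K_l$. Let $J$ be a component of $K_l$.

If $(z_*+R_{l+1},z_*+R_l]$ contains no critical value, replace $J$ by $\{t\in J:U\le R_{l+1}\}$. By Step 1 this set is an interval or empty. Otherwise replace $J$ by $J\setminus E$, with $E$ from Step 2 for $R=R_l$.

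The second case occurs for at most $C$ values of $l$, so all the $K_l$ have at most $C$ components. By \eqref{contract}, no zero of $U$ is ever removed, and $|K_l\setminus K_{l+1}|\le C\psi(R_l)$. Therefore $\{t\in I:U=0\}=\bigcap_lK_l$. This decreasing intersection has at most $C$ components, and its complement in $I$ has measure at most $C\sum_l\psi(R_l)$.

Finally, $\psi(R)\le2R^{1/m-\beta}$ for $R\le1$, and $\psi(R)\le2R^{1-\gamma}$ for $R\ge1$. The sum is thus bounded independently of $R_0$. \QED

\subsection{Necessity of the skew and of the exponent range}

\begin{theorem}\label{thm.sharp}
Let $m\ge2$, and let all agents use the same law.

i. There are two scales in $\cS_2$ for which no odd attracting law achieves fixed-duration scaled consensus on the undirected graph with one unit edge.

ii. The law \eqref{sal} achieves fixed-duration scaled consensus for all networks satisfying (G2) and all scales in $\cS_m$ if and only if $m\alpha<\beta<1/m$.
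\end{theorem}
{\bf Proof.} i. Let $g_2(x)=x$, $g_1(0)=0$ and $g_1'(x)=-1+(|x|-1)^+$. For an odd law and $\varepsilon>0$,
\[
x_1=\phi(\varepsilon)t,\qquad x_2=\varepsilon-\phi(\varepsilon)t
\]
is a solution with $\delta=\varepsilon$ on $[0,1/\phi(\varepsilon)]$. The length of this interval is unbounded as $\varepsilon\to0$.

ii. Sufficiency is Theorem \ref{thm.rooted}, and part i excludes $\alpha=\beta$.

Suppose $\beta\ge1/m$. Let agent 1 be a leader with output $0$, and let agent 2 listen to it with unit weight. Take $g_2(x)=|x|^m\sgn x$ and $x_2(0)=1$. Then $\dot x_2=\phi(-x_2^m)\ge-Cx_2$, so $x_2$ never reaches $0$.

It remains to treat $\alpha<\beta\le m\alpha$ with $\beta<1/m$. Take the graph of part i and $g_2(x)=x$. Let $g_1(x)=|x|^m$ for $x\ge-1$, and $g_1'(x)=-m-1-x$ for $x\le-1$. Then $g_1\in\cS_m$. For $s=-x_1\in(0,1)$ and $e=y_2-y_1>0$,
\[
\dot s=-\phi(e),\qquad \dot e=ms^{m-1}\phi(e)+\phi(-e).
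\]
Put $b_k(s)=(ks^{m-1})^{1/\theta}$. As $(m-1)/\theta>m$, we have $b_k'(s)=o(s^{m-1})$ as $s\to0$. Also $|\phi(-e)|/\phi(e)=e^\theta(1+o(1))$ as $e\to0$. On the curve $e=b_k(s)$, therefore,
\[
\frac{d}{dt}\big(e-b_k(s)\big)=\phi(e)\,s^{m-1}\big(m-k+o(1)\big).
\]
A solution starting with small $s>0$ in the strip $b_1(s)<e<b_{2m}(s)$ thus stays there while $s>0$. In the strip,
\[
\dot s\ge-Cs^{\alpha(m-1)/\theta}\ge-Cs,
\]
because $\beta\le m\alpha$. Hence $s$ and $e$ remain positive forever. \QED

\section{Discussions}\label{discussions}

\subsection{Duration and settling time}\label{sec.top}

Theorems \ref{thm.strong} and \ref{thm.rooted} allow a solution to wait at an unstable consensus state and leave it later. One cannot in general demand consensus at a common deadline, even from a centralized protocol that knows the scales.

\begin{theorem}\label{thm.top}
Suppose that the set $\mathcal C$ of consensus states is disconnected. Let $f(t,x)$ be continuous and vanish for $x\in\mathcal C$. Then there is no $T$ such that every solution of $\dot x=f(t,x)$ starting at time $0$ extends to $[0,T]$ and satisfies $x(T)\in\mathcal C$.
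\end{theorem}
{\bf Proof.} We use Kneser's theorem together with the upper semicontinuity of solution sets \cite[Ch.~II]{hartman}. They state that, if all solutions from a compact connected set extend to $[0,T]$, their values at time $T$ form a connected set. Apply this to a segment joining two components of $\mathcal C$. Both endpoints are equilibria, so we would obtain a connected subset of $\mathcal C$ containing both. \QED

Example 2 below shows that $\mathcal C$ can be disconnected for two cubic scales.

\subsection{Time-varying scales}

Known time variation can be cancelled as in \cite{sun20}. Suppose $y_i=g_i(\zeta_i(x_i,t))$, where $g_i\in\cS_m$ is unknown and $\zeta_i$ is a known $C^1$ function that is a diffeomorphism of $\R$ for each $t$. The input
\[
u_i=\frac{\phi(e_i)-\partial_t\zeta_i}{\partial_x\zeta_i}
\]
gives $\dot\zeta_i=\phi(e_i)$, so Theorems \ref{thm.strong} and \ref{thm.rooted} apply unchanged. The choice $\zeta_i=-x_i$ covers scales known to decrease at infinity.

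For unknown time variation we obtain an averaged bound, not exact consensus. It needs no assumption on the number or the order of the folds.

\begin{theorem}\label{thm.tv}
Let $y_i=g_i(x_i,t)$. Suppose that, for constants $\Gamma,d>0$ and $b,\nu\ge0$, all $x'\ge x$ and all $t,t'$,
\begin{align*}
|g_i(x',t')-g_i(x,t)|&\le\Gamma(x'-x)+\nu|t'-t|,\\
g_i(x',t)-g_i(x,t)&\ge d(x'-x)-b .
\end{align*}
Assume (G1), and let $u_i=k\phi(e_i)$ with $k>0$ and $\alpha<\beta$ in \eqref{sal}. Then every solution extends to $[0,\infty)$, and
\[
\int_0^t\min\{\delta,1\}^\alpha\le\frac Ck\big(1+\delta(0)+\nu t\big),
\]
where $C$ depends only on $\phi,N,\la,\ua,\Gamma,d,b$.
\end{theorem}
{\bf Proof.} With $\lambda$ from Lemma \ref{lem.lyap}, put
\[
\Theta=-\frac1\lambda\ln\sum_i\int_{x_i}^\infty\exp(-\lambda g_i(\xi,t))\,d\xi .
\]
The hypotheses show that the sum is comparable to $\exp(-\lambda Z)$, so $|\Theta-Z|\le C$. For fixed $x$, $\Theta$ is $\nu$-Lipschitz in $t$. By \eqref{lyap},
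\begin{equation}\label{Theta}
\dot\Theta\ge ck\min\{\delta,1\}^\alpha-\nu .
\end{equation}

Next put $\bar Y(t)=\max_i\max_{\xi\le x_i(t)}g_i(\xi,t)$. This function is continuous, and $Y\le\bar Y\le Y+b$. For $\varepsilon>0$, let $\ell(t)=\bar Y(0)+\varepsilon+(\nu+\varepsilon)t$. Suppose $\bar Y$ first reaches $\ell$ at $t_1$, with $g_i(\xi,t_1)=\ell(t_1)$ and $\xi\le x_i(t_1)$. For $t<t_1$ we have
\[
g_i(\xi,t)\ge\ell(t)+\varepsilon(t_1-t)>\bar Y(t)+\varepsilon(t_1-t).
\]
It follows that $\xi-x_i(t)\ge\varepsilon(t_1-t)/\Gamma$. Thus $x_i(t_1)=\xi$, and agent $i$ is maximal at $t_1$. But then $e_i\le\ua(Y-y_i)\to0$ as $t\to t_1$, so $\xi-x_i(t)=o(t_1-t)$. This is a contradiction.

Letting $\varepsilon\to0$ gives $Y(t)\le Y(0)+b+\nu t$. Together with \eqref{Theta}, this bounds the outputs, and hence the states, on bounded time intervals. Integrating \eqref{Theta} and using $\Theta\le Y+C$ proves the estimate. \QED

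\subsection{The linear law under joint connectivity}

The skew is not needed for asymptotic consensus. Moreau's theorem \cite{moreau04} remains valid for scales in $\cS_m$, although $\delta$ may now increase.

\begin{theorem}\label{thm.lin}
Let $g_i\in\cS_m$ and $\phi(e)=e$, and let the weights be bounded and measurable. Suppose there are $\tau,a_0>0$ such that, for every $t$, the pairs $(i,j)$ with $\int_t^{t+\tau}a_{ij}\ge a_0$ form a graph with a spanning tree. Then every solution converges to a consensus state.
\end{theorem}
{\bf Proof.} The solution is bounded by Lemma \ref{lem.trap}, and constants here may depend on it. Suppose $Y\le z$ on $[t_1,t_2]$, and $x_i(t_0)=\xi$ for some $t_0\in[t_1,t_2]$ and some $\xi$ with $g_i(\xi)=z$. Then
\[
\dot x_i\le C(z-g_i(x_i))\le C|x_i-\xi| .
\]
By Gronwall's inequality, $x_i\ge\xi$ on $[t_1,t_0]$ and $x_i\le\xi$ on $[t_0,t_2]$. This has two consequences.

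(a) While $Y\le z$, the times with $x_i=\xi$ form an interval. Level sets of $g_i$ are finite, so the times with $y_i=z$ form finitely many intervals.

(b) The maximum of $Y$ on $[t_1,t_2]$ is attained at an endpoint or is a critical value. Indeed, if $g_i'(\xi)>0$, then $x_i$ cannot lie just to the right of $\xi$, so $x_i(t_1)=\xi$. If $g_i'(\xi)<0$, then likewise $x_i(t_2)=\xi$.

Let $M=\limsup_{t\to\infty}Y$, and suppose $Y$ does not converge. Choose $t_l\uparrow\infty$ with $\sup_lY(t_l)<M$ and $\max_{[t_l,t_{l+1}]}Y\to M$. By (b), these maxima are eventually critical values, and hence eventually equal to $M$. This contradicts (a). So $Y\to M$, and by symmetry $Z$ has a limit $M'$.

Along a sequence of time shifts, the solution converges locally uniformly and the weights converge weak-$*$. The limit solves the limiting system and has $Y\equiv M$ and $Z\equiv M'$. The limiting weights satisfy the same connectivity condition, since there are finitely many trees. By (a), the set of maximal agents in the limit is eventually constant. Its members are then at rest, so they give zero weight to all other agents almost everywhere. The same holds for the minimal agents. If $M>M'$, an integrated graph has two disjoint nonempty closed sets, which is impossible.

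Thus $y_i\to M$ for all $i$. As $g_i^{-1}(M)$ is finite, each $x_i$ converges. \QED

\section{Illustrative Examples}\label{examples}

\textbf{Example 1:} Consider the scales
\[
g_i(x)=x+\frac{A_ix}{1+0.1x^2},\qquad A_i>0 .
\]
The second simulation in \cite{sun20} uses this nonlinearity with $A_i=1$. With $v=0.1x^2$, the zeros of $g_i'$ are given by
\[
v^2+(2-A_i)v+1+A_i=0,
\]
whose discriminant is $A_i(A_i-8)$. There are two critical points of order 3 if $A_i=8$, and four of order 2 if $A_i>8$. In these cases a protocol that divides by $g_i'$ is singular. Theorem \ref{thm.rooted} applies with $\alpha=1/15$ and $\beta=1/4$, for any unknown values of the $A_i$ and any fixed digraph with a spanning tree. If no $A_i$ equals 8, one may take $\alpha=1/7$ and $\beta=1/3$.

\textbf{Example 2:} Let $N=2$, $g_1(x)=x^3-3x$ and $g_2(x)=x^3-3x+1$. On the quadrant $\{x_1\le1,\ x_2\ge-1\}$ we have $y_1\le2$ and $y_2\ge-1$. On its boundary, either $y_1=-2$ or $y_2=3$, so the boundary contains no consensus state. There are consensus states with value $0$ inside the quadrant, and with value $4$ outside it. Hence $\mathcal C$ is disconnected, and Theorem \ref{thm.top} excludes a uniform settling time for every continuous protocol that rests at consensus. Theorem \ref{thm.rooted}, with $\alpha=1/15$ and $\beta=1/4$, still bounds both the total duration of disagreement and the number of its episodes.

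\section{Conclusion}\label{conclusion}

A continuous static protocol achieves fixed-duration scaled consensus for unknown non-monotone scales in $\cS_m$, on every fixed digraph with a spanning tree and under strongly connected switching with uniform weight bounds. It differs from the generic attracting law in one exponent. To cover all such scales and all digraphs with a spanning tree, a common law cannot be odd, and the admissible range within the family \eqref{sal} is exactly $m\alpha<\beta<1/m$. The bounds depend on the network and on the scales, and we have not determined their best dependence on $N$. For unknown time-varying scales only an averaged bound has been proved, and vector-valued scales have not been treated.

\end{document}
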